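\documentclass{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\reward}{\mathcal R}
\newcommand{\cost}{\mathcal C}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\given}{\,\middle\vert\,}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A telescoping proof of the index theorem]{A telescoping proof that the Gittins index is optimal for conditionally independent filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

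\begin{abstract}
In the dynamic allocation, or `multi-armed bandit,' problem, an agent advances one of several projects at each step and seeks the largest expected discounted reward. Wang computed the value of the non-Markovian, discrete-time problem under the conditional independence condition (F4), and proved that every Gittins index strategy is optimal. We give a short, self-contained proof of this theorem. Each reward is converted into an integral of costs, one for each level of the index. At a fixed level, the accumulated cost is bounded below, path by path, by a telescoping sum. The case of equality is the index rule itself, so the same computation identifies all optimal policies.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The dynamic allocation problem asks how to divide effort among $d$ projects when only one of them can be advanced at a time. Advancing a project pays a random reward and reveals something about what that project will pay later, while the other projects stand still. Since rewards are discounted, a good payment now must be weighed against information that may lead to better payments in the future.

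Formally, let $J(t)$ be the project engaged at time $t\in\N_0$, and let $T_i(t)$ be the position that project $i$ has reached by then. Project $i$ pays $h_i(n+1)$ for the step from position $n$ to $n+1$, and the agent may retire at a time $\eta$ for a lump sum $M\ge0$. Given a discount factor $\beta\in(0,1)$, the aim is to maximize the expectation of
\begin{equation}\label{eq:reward}
\reward(\tilde T,\eta;M):=\sum_{t<\eta}\beta^t\,h_{J(t)}\big(T_{J(t)}(t)+1\big)+M\beta^\eta .
\end{equation}
A decision taken at position $\tilde r\in\N_0^d$ may use only the information in a given $\sigma$-algebra $\F(\tilde r)$.

For independent Markov projects, Gittins and Jones \cite{GJ,Gittins} found that each project carries an index, and that one should always engage a project whose index is largest. Whittle \cite{Whittle} reproved this by solving the Bellman equation, and Weber \cite{Weber} by means of `prevailing charges.' For finitely many states, there are also the induction of Tsitsiklis \cite{Tsitsiklis} and the conservation laws of Bertsimas and Ni\~no-Mora \cite{BNM}; see \cite[App.~A.3]{ST} for a comparison. The Markov assumption was removed in \cite{VWB,Mandelbaum,EK93}. El Karoui and Karatzas \cite{EK97}, in continuous time, then weakened independence to the condition (F4) of Cairoli and Walsh \cite{CW}.

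The discrete-time theorem under (F4) is due to Wang \cite[Thm.~7.1]{Wang}. The proof there first solves an auxiliary problem with decreasing rewards by `synchronization.' It then evaluates index strategies through a martingale and an excursion decomposition, and bounds all other strategies through a supermartingale. A second route to optimality, by Whittle's method, is given in \cite[Sect.~8]{Wang}.

The simplest earlier argument that works for general rewards is probably Weber's; for developments of this approach, see \cite{KM,BK,BCW}. It makes two comparisons. First, the rewards of a project are bounded in expectation by charges given by the running minimum of its index. This calls for a one-project problem with a random, varying charge and random interruptions. Second, the charges are rearranged into decreasing order. One must then show that an index strategy loses nothing in either comparison, and in particular that it never interrupts an excursion of an index above its running minimum.

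In this work, we prove all of Wang's theorem with a single comparison.
\begin{enumerate}
\item The only auxiliary problem is to stop one project for a \emph{constant} exit reward. It yields an identity (Lemma \ref{lem:cost}) which converts rewards into costs exactly, for every policy.
\item Policies are compared path by path, in the one line \eqref{eq:telescope}. The upper bound, its attainment, and the value all come from that line. We use no prevailing charges, excursions, rearrangements, or multi-parameter martingales, and no Bellman equation for $d$ projects.
\item The condition for equality is the index rule. Ties and retirement therefore need no separate treatment, and the converse comes with no extra work. The equivalence with decreasing rewards becomes a corollary.
\end{enumerate}

The ingredients have precedents. Formula \eqref{eq:envelope} is the integrated form of the derivative formula of \cite{Whittle,EK93}. The closest earlier argument is Wang's proof of the supermartingale property \cite[Lem.~7.1 and (T3)]{Wang}, in which the product \eqref{eq:P} is already telescoped, although only to obtain the upper bound. Inequality \eqref{eq:telescope} can also be read as a pathwise form of the conservation laws of \cite{BNM}, and integration over index levels is familiar from Whittle's formula and from queueing theory \cite{SH}. Our contribution is to apply the telescoping directly to the one-step costs of Lemma \ref{lem:cost}. There its case of equality becomes visible, and this makes the rest of the machinery unnecessary.

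Sections \ref{s:osp} and \ref{s:gittins} treat a single project. Section \ref{s:dap} sets up the allocation problem, and Section \ref{s:main} states and proves the theorem. No result of \cite{Wang} is assumed. The one fact we need from optimal stopping is proved in the Appendix.

\section{The optimal stopping problem}\label{s:osp}

Let $\{\F(n)\}_{n\in\N_0}$ be a filtration on a complete probability space. Suppose that each reward $h(n+1)$ is $\F(n)$-measurable and lies in $[0,K(1-\beta)]$, for a constant $K$. Throughout, $\inf\varnothing=\infty$ and $\beta^\infty=0$.

\begin{definition}
The value of the \textbf{optimal stopping problem} with exit reward $m\ge0$ is
\begin{equation}\label{eq:V}
V(n;m):=\esssup_{\nu\ge n}\,\E\left[\sum_{u=n}^{\nu-1}\beta^{u-n}h(u+1)+m\beta^{\nu-n}\given\F(n)\right],
\end{equation}
where $\nu$ ranges over stopping times, possibly infinite.
\end{definition}

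For $m=0$ it is optimal never to stop, so
\begin{equation}\label{eq:V0}
V(n;0)=h(n+1)+\beta\,\E[V(n+1;0)\mid\F(n)].
\end{equation}
For general $m$, summing a geometric series gives
\begin{equation}\label{eq:surplus}
V(n;m)-m=\esssup_{\nu\ge n}\,\E\left[\sum_{u=n}^{\nu-1}\beta^{u-n}\big(h(u+1)-(1-\beta)m\big)\given\F(n)\right].
\end{equation}
As a function of $m$, this is non-negative, non-increasing and $1$-Lipschitz, and it vanishes for $m\ge K$. Extending by continuity from rational $m$, we fix a version with these properties on every path.

\begin{lemma}[Snell \cite{Snell}]\label{lem:snell}
The stopping time $\inf\{u\ge n: V(u;m)=m\}$ attains the supremum in \eqref{eq:V}.
\end{lemma}

\section{Gittins indices and costs}\label{s:gittins}

\begin{definition}
The \textbf{Gittins index} and its \textbf{lower envelope} are
\[
M(n):=\min\{m\ge0: V(n;m)=m\}\in[0,K],\qquad \underline M(n,u):=\min_{n\le k\le u}M(k).
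\]
\end{definition}

Thus $V(n;m)=m$ exactly when $m\ge M(n)$. In particular, $M(n)$ is the essential infimum of the $\F(n)$-measurable $X\ge0$ with $V(n;X)=X$, as in \cite{Wang}. The stopping time of Lemma \ref{lem:snell} is
\[
\sigma(n;m):=\inf\{u\ge n: M(u)\le m\}.
\]

\begin{definition}
The \textbf{cost at level $m$} of the step from $n$ to $n+1$ is
\[
c(n;m):=\beta^{\sigma(n;m)-n}-\beta^{\sigma(n+1;m)-n}\in[0,1].
\]
\end{definition}

This cost depends on the future of the project. If $m<M(n)$, then $\sigma(n;m)=\sigma(n+1;m)$. If $m\ge M(n)$, then $\sigma(n;m)=n<\sigma(n+1;m)$. These two cases show that
\begin{equation}\label{eq:c}
c(n;m)>0\iff m\ge M(n),\qquad\text{and}\qquad
\beta^{\sigma(n+1;m)}=\beta^{\sigma(n;m)}\big(1-c(n;m)\big).
\end{equation}

\begin{lemma}\label{lem:cost}
For every $n$, almost surely,
\[
K(1-\beta)-h(n+1)=\E\left[\int_0^K c(n;m)\,\dd m\given\F(n)\right].
\]
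\end{lemma}

\begin{proof}
Fix $A\in\F(n)$, and set $v(m):=\E[\1_AV(n;m)]$ and $g(m):=\E[\1_A\beta^{\sigma(n;m)-n}]$. The stopping time $\sigma(n;m)$ is optimal for the exit reward $m$ and admissible for any other exit reward $m'$, so
\[
v(m')\ge v(m)+(m'-m)\,g(m).
\]
Hence the continuous function $v$ is convex with subgradient $g$, and $v(K)-v(0)=\int_0^Kg(m)\,\dd m$. Since $V(n;K)=K$ and $A$ is arbitrary,
\begin{equation}\label{eq:envelope}
K-V(n;0)=\E\left[\int_0^K\beta^{\sigma(n;m)-n}\,\dd m\given\F(n)\right].
\end{equation}
Take the same identity at $n+1$, multiply it by $\beta$, condition on $\F(n)$, and subtract it from \eqref{eq:envelope}. By \eqref{eq:V0}, the result is the claim.
\end{proof}

\section{The dynamic allocation problem}\label{s:dap}

Now let $\{\F(\tilde r)\}_{\tilde r\in\N_0^d}$ be a family of $\sigma$-algebras such that
\begin{itemize}
\item[(F1)] $\F(\tilde q)\subseteq\F(\tilde r)$ whenever $\tilde q\le\tilde r$ coordinatewise;
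\item[(F2)] $\F(\tilde0)$ contains the null sets;
\item[(F4)] $\F(\tilde q)$ and $\F(\tilde r)$ are conditionally independent given $\F(\tilde q\wedge\tilde r)$, for all $\tilde q,\tilde r$.
\end{itemize}
Fix a starting position $\tilde s\in\N_0^d$. The filtration of project $i$ is
\[
\F_i(n):=\F(s_1,\dots,s_{i-1},n,s_{i+1},\dots,s_d),\qquad n\ge s_i.
\]
(The notation of \cite{Wang} also allows the other coordinates to be frozen at $0$. Everything below holds verbatim with that choice.) For $\tilde r\ge\tilde s$ and bounded $\bigvee_n\F_i(n)$-measurable $\xi$, we have
\begin{equation}\label{eq:F4}
\E[\xi\mid\F(\tilde r)]=\E[\xi\mid\F_i(r_i)].
\end{equation}
Indeed, if $\xi$ is $\F_i(n)$-measurable with $n\ge r_i$, this is (F4) applied to $\tilde r$ and the point defining $\F_i(n)$. The monotone class theorem gives the general case. We use (F4) only through \eqref{eq:F4}.

Each reward $h_i(n+1)$ is assumed to be $\F_i(n)$-measurable and to lie in $[0,K(1-\beta)]$. Sections \ref{s:osp} and \ref{s:gittins} then provide $M_i$, $\underline M_i$, $\sigma_i$ and $c_i$ for each project.

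\begin{definition}
An \textbf{allocation strategy} is a random path with $\tilde T(0)=\tilde s$ and $\tilde T(t+1)=\tilde T(t)+\tilde e_{J(t)}$, where $\tilde e_1,\dots,\tilde e_d$ are the unit vectors, such that
\[
\{J(t)=i,\ \tilde T(t)=\tilde r\}\in\F(\tilde r)\qquad\text{for all }t,\ i,\ \tilde r.
\]
A \textbf{policy} is a strategy together with a stopping time $\eta\in\N_0\cup\{\infty\}$ along it, meaning that $\{\eta\le t,\ \tilde T(t)=\tilde r\}\in\F(\tilde r)$ for all $t,\tilde r$. The value of the \textbf{dynamic allocation problem} is the essential supremum over policies
\[
\Phi(\tilde s;M):=\esssup_{(\tilde T,\eta)}\,\E[\reward(\tilde T,\eta;M)\mid\F(\tilde s)].
\]
\end{definition}

Following \cite{Wang}, for $\tilde r\ge\tilde s$ we write
\begin{align*}
\M(\tilde r)&:=\max_i M_i(r_i), & \tau(m;\tilde r)&:=\sum_{i=1}^d\big(\sigma_i(r_i;m)-r_i\big),\\
\underline\M(\tilde s,\tilde r)&:=\max_i\underline M_i(s_i,r_i), & N(t;\tilde s)&:=\inf\{m\ge0:\tau(m;\tilde s)\le t\}.
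\end{align*}
Directly from the definitions,
\begin{equation}\label{eq:tau0}
\tau(m;\tilde r)>0\iff m<\M(\tilde r).
\end{equation}

\subsection*{Index-type strategies}

Given a strategy, let $G(t):=M_{J(t)}(T_{J(t)}(t))$ be the index of the project engaged at time $t$. The strategy is of \textbf{index type} if $G(t)=\M(\tilde T(t))$ for every $t$. Such strategies exist: at position $\tilde r$, engage the least $i$ that maximizes $M_i(r_i)$. This choice is $\F(\tilde r)$-measurable, and $\{\tilde T(t)=\tilde r\}\in\F(\tilde r)$ follows by induction on $t$.

The next lemma says what $\tau$ and $N$ mean along such a strategy; compare \cite[Thm.~5.1]{Wang}.

\begin{lemma}\label{lem:count}
Let $\tilde T$ be of index type and let $m\ge0$. Then $\tau(m;\tilde s)=\inf\{t:\M(\tilde T(t))\le m\}$, and
\begin{equation}\label{eq:count}
\tau(m;\tilde s)\le t\iff\underline\M(\tilde s,\tilde T(t))\le m.
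\end{equation}
In particular, $(\tilde T,\tau(m;\tilde s))$ is a policy, and $N(t;\tilde s)=\underline\M(\tilde s,\tilde T(t))$.
\end{lemma}

\begin{proof}
Call the infimum $\rho$, and write $\sigma_i=\sigma_i(s_i;m)$. Before time $\rho$, only projects with index above $m$ are engaged. Hence $T_i(t)\le\sigma_i$ for all $i$ and all finite $t\le\rho$. If $\rho=\infty$, summing over $i$ gives $\tau(m;\tilde s)=\infty$. If $\rho<\infty$, then $M_i(T_i(\rho))\le m$ forces $T_i(\rho)=\sigma_i$ for every $i$, and summing gives $\tau(m;\tilde s)=\rho$. It follows that each side of \eqref{eq:count} holds exactly when $T_i(t)\ge\sigma_i$ for all $i$. The last two claims follow from \eqref{eq:count}, since $\underline\M(\tilde s,\tilde r)$ is $\F(\tilde r)$-measurable.
\end{proof}

\section{Optimality under the (F4) condition}\label{s:main}

Parts (a) and (b) below are \cite[Thm.~7.1]{Wang}. Part (c) adds the converse; for a characterization of optimal strategies in continuous time, see \cite{BK}.

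\begin{theorem}\label{thm:main}
Assume (F1), (F2) and (F4), and let $\tilde s\in\N_0^d$ and $M\ge0$. Let $\widehat\Phi(\tilde s;M)$ be the value of the problem with the decreasing rewards $\widehat h_i(n+1):=(1-\beta)\underline M_i(s_i,n)$.
\begin{itemize}
\item[(a)] Almost surely,
\begin{align}
\Phi(\tilde s;M)=\widehat\Phi(\tilde s;M)
&=M+\E\left[\int_M^\infty\big(1-\beta^{\tau(m;\tilde s)}\big)\,\dd m\given\F(\tilde s)\right]\label{eq:value}\\
&=(1-\beta)\,\E\left[\sum_{t=0}^\infty\beta^t\big(M\vee N(t;\tilde s)\big)\given\F(\tilde s)\right].\label{eq:valueN}
\end{align}
\item[(b)] For every strategy $\tilde T^*$ of index type, the policy $(\tilde T^*,\tau(M;\tilde s))$ is optimal, and almost surely
\begin{equation}\label{eq:valueM}
\Phi(\tilde s;M)=(1-\beta)\,\E\left[\sum_{t=0}^\infty\beta^t\big(M\vee\underline\M(\tilde s,\tilde T^*(t))\big)\given\F(\tilde s)\right].
\end{equation}
\item[(c)] A policy $(\tilde T,\eta)$ is optimal if and only if, almost surely,
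\begin{equation}\label{eq:rule}
G(t)=\M(\tilde T(t))\ge M\ \text{ for all }t<\eta,\qquad \M(\tilde T(\eta))\le M\ \text{ if }\eta<\infty.
\end{equation}
\end{itemize}
\end{theorem}

Enlarging $K$ if necessary, assume that $K\ge M$. Fix any policy $(\tilde T,\eta)$. Write $C_t(m):=c_{J(t)}(T_{J(t)}(t);m)$ for the cost at level $m$ of its step at time $t$, and define its total cost by
\[
\cost:=\sum_{t<\eta}\beta^t\int_0^KC_t(m)\,\dd m+(K-M)\beta^\eta .
\]
The theorem rests on two facts:
\begin{itemize}
\item[(C1)] $\E[\reward(\tilde T,\eta;M)\mid\F(\tilde s)]=K-\E[\cost\mid\F(\tilde s)]$ almost surely;
\item[(C2)] on every path, $\cost\ge\int_M^K\beta^{\tau(m;\tilde s)}\,\dd m$, with equality exactly when \eqref{eq:rule} holds.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (C1) and (C2), every policy satisfies
\[
\E[\reward(\tilde T,\eta;M)\mid\F(\tilde s)]\le K-\E\left[\int_M^K\beta^{\tau(m;\tilde s)}\,\dd m\given\F(\tilde s)\right],
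\]
with almost sure equality if and only if \eqref{eq:rule} holds almost surely. This bound is the right-hand side of \eqref{eq:value}, because $\tau(m;\tilde s)=0$ for $m\ge K$. By Lemma \ref{lem:count}, $(\tilde T^*,\tau(M;\tilde s))$ is a policy satisfying \eqref{eq:rule}. This proves its optimality, formula \eqref{eq:value} for $\Phi$, and part (c).

Lemma \ref{lem:count} also gives
\[
M\vee N(t;\tilde s)=M\vee\underline\M(\tilde s,\tilde T^*(t))=M+\int_M^\infty\1\{t<\tau(m;\tilde s)\}\,\dd m.
\]
Multiplying by $(1-\beta)\beta^t$ and summing over $t$ yields \eqref{eq:valueN} and \eqref{eq:valueM}.

Finally, the rewards $\widehat h_i$ satisfy our standing assumptions. Since they decrease, the supremum in \eqref{eq:surplus} vanishes for them exactly when the first summand is non-positive. Their Gittins index at $n$ is therefore $\underline M_i(s_i,n)$. A sequence and its running minimum first enter $[0,m]$ at the same time, so the two problems have the same $\tau(\,\cdot\,;\tilde s)$. Applying the formula just proved for $\Phi$ to the rewards $\widehat h_i$ gives $\widehat\Phi=\Phi$.
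\end{proof}

\begin{proof}[Proof of (C1)]
For $\tilde r\ge\tilde s$, the event $B=\{t<\eta,\ J(t)=i,\ \tilde T(t)=\tilde r\}$ belongs to $\F(\tilde r)$. By Lemma \ref{lem:cost} and \eqref{eq:F4},
\[
\1_B\big(K(1-\beta)-h_i(r_i+1)\big)=\E\left[\1_B\int_0^Kc_i(r_i;m)\,\dd m\given\F(\tilde r)\right].
\]
Multiply by $\beta^t$, condition on $\F(\tilde s)$, and sum these non-negative terms over $t$, $i$ and $\tilde r$. Then add $\E[(K-M)\beta^\eta\mid\F(\tilde s)]$ to both sides. The right-hand side becomes $\E[\cost\mid\F(\tilde s)]$. Since $\sum_{t<\eta}\beta^t(1-\beta)+\beta^\eta=1$, the left-hand side becomes $K-\E[\reward(\tilde T,\eta;M)\mid\F(\tilde s)]$.
\end{proof}

\begin{proof}[Proof of (C2)]
Set $P_\infty(m):=0$ and
\begin{equation}\label{eq:P}
P_t(m):=\prod_{i=1}^d\beta^{\sigma_i(T_i(t);m)-s_i}=\beta^{\,t+\tau(m;\tilde T(t))}\le\beta^t .
\end{equation}
Only the factor $i=J(t)$ can change between times $t$ and $t+1$. So \eqref{eq:c} gives $P_t-P_{t+1}=P_tC_t$, and telescoping gives
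\begin{equation}\label{eq:telescope}
\beta^{\tau(m;\tilde s)}=\sum_{t<\eta}P_t(m)C_t(m)+P_\eta(m)\ \le\ \sum_{t<\eta}\beta^tC_t(m)+\beta^\eta .
\end{equation}
Integrating over $[M,K]$ and keeping the error terms, we find that $\cost-\int_M^K\beta^{\tau(m;\tilde s)}\,\dd m$ equals
\[
\sum_{t<\eta}\int_0^K\big(\beta^t-P_t(m)\1\{m\ge M\}\big)\,C_t(m)\,\dd m+\int_M^K\big(\beta^\eta-P_\eta(m)\big)\,\dd m .
\]
Every integrand is non-negative. By \eqref{eq:c} and \eqref{eq:tau0}, the $t$th integrand is positive exactly on the interval
\[
G(t)\le m<M\vee\M(\tilde T(t)).
\]
The last integrand vanishes if $\eta=\infty$, and otherwise is positive exactly on the interval $M\le m<\M(\tilde T(\eta))$. All these intervals lie in $[0,K]$, and \eqref{eq:rule} says precisely that they are all empty.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:P} is the earliest date at which all indices can be at most $m$, given the first $t$ steps. That date moves only when a project with index at most $m$ is engaged. An index strategy does this only once the date has arrived, so $P_t(m)=\beta^t$ whenever $C_t(m)>0$.
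\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:snell}}

We recall the standard argument. Fix $m\ge0$. On the space of bounded adapted sequences, with norm $\sup_u\|U(u)\|_\infty$, the right-hand side of
\[
U(u)=m\vee\big(h(u+1)+\beta\,\E[U(u+1)\mid\F(u)]\big)
\]
defines a $\beta$-contraction. Let $U$ be its fixed point, and let $\rho:=\inf\{u\ge n:U(u)=m\}$. Then
\[
Z(u):=\sum_{k=n}^{u-1}\beta^{k-n}h(k+1)+\beta^{u-n}U(u),\qquad u\ge n,
\]
is a bounded supermartingale, and $Z(\,\cdot\wedge\rho)$ is a martingale. Put $Z(\infty):=\lim_uZ(u)$. For any stopping time $\nu\ge n$, the payoff in \eqref{eq:V} is at most $Z(\nu)$, with equality for $\nu=\rho$. By optional sampling, its conditional expectation given $\F(n)$ is at most $U(n)$, again with equality for $\nu=\rho$. Hence $U(n)=V(n;m)$ for every $n$. So $\rho$ is the stopping time of the lemma, and it is optimal. \qed

\begin{thebibliography}{99}

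\bibitem{BK} P. Bank and C. K\"uchler, On Gittins' index theorem in continuous time, \emph{Stochastic Process. Appl.} 117 (2007), 1357--1371.

\bibitem{BCW} W. Bao, X. Cai and X. Wu, A general framework of multi-armed bandit processes by arm switch restrictions, arXiv:1808.06314.

\bibitem{BNM} D. Bertsimas and J. Ni\~no-Mora, Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems, \emph{Math. Oper. Res.} 21 (1996), 257--306.

\bibitem{CW} R. Cairoli and J. B. Walsh, Stochastic integrals in the plane, \emph{Acta Math.} 134 (1975), 111--183.

\bibitem{EK93} N. El Karoui and I. Karatzas, General Gittins index processes in discrete time, \emph{Proc. Natl. Acad. Sci. USA} 90 (1993), 1232--1236.

\bibitem{EK97} N. El Karoui and I. Karatzas, Synchronization and optimality for multi-armed bandit problems in continuous time, \emph{Comput. Appl. Math.} 16 (1997), 117--151.

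\bibitem{Gittins} J. C. Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 148--177.

\bibitem{GJ} J. C. Gittins and D. M. Jones, A dynamic allocation index for the sequential design of experiments, in \emph{Progress in Statistics}, North-Holland, 1974, 241--266.

\bibitem{KM} H. Kaspi and A. Mandelbaum, Multi-armed bandits in discrete and continuous time, \emph{Ann. Appl. Probab.} 8 (1998), 1270--1290.

\bibitem{Mandelbaum} A. Mandelbaum, Discrete multi-armed bandits and multi-parameter processes, \emph{Probab. Theory Related Fields} 71 (1986), 129--147.

\bibitem{SH} Z. Scully and M. Harchol-Balter, The Gittins policy in the M/G/1 queue, arXiv:2111.10703.

\bibitem{ST} Z. Scully and A. Terenin, The Gittins index: a design principle for decision-making under uncertainty, arXiv:2506.10872.

\bibitem{Snell} J. L. Snell, Applications of martingale system theorems, \emph{Trans. Amer. Math. Soc.} 73 (1952), 293--312.

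\bibitem{Tsitsiklis} J. N. Tsitsiklis, A short proof of the Gittins index theorem, \emph{Ann. Appl. Probab.} 4 (1994), 194--199.

\bibitem{VWB} P. Varaiya, J. Walrand and C. Buyukkoc, Extensions of the multiarmed bandit problem: the discounted case, \emph{IEEE Trans. Automat. Control} 30 (1985), 426--439.

\bibitem{Wang} C. Wang, The Gittins index is optimal for dynamic allocation with conditionally independent filtrations, arXiv:2312.09350.

\bibitem{Weber} R. Weber, On the Gittins index for multiarmed bandits, \emph{Ann. Appl. Probab.} 2 (1992), 1024--1033.

\bibitem{Whittle} P. Whittle, Multi-armed bandits and the Gittins index, \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 143--149.

\end{thebibliography}

\end{document}
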